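# Logarithmic-Size Interventions for Causal Discovery in a Mixture of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A heterogeneous population is naturally modeled by a mixture of directed acyclic graphs (DAGs), whose *true* edges are those present in some component. For a mixture of $K$ directed trees, Varıcı et al. (2024) showed that conditional independence tests need interventions on $K+1$ nodes to identify the true edges. This paper determines how far that bound can be improved under the same assumptions. First, for rooted trees with arbitrary mechanisms, interventions on $\lfloor\log_2K\rfloor+2$ nodes suffice. This size is exactly optimal unless $K$ is a power of two, in which case it is within one of optimal. Second, for polytrees with $K\ge3$, no method can improve on $K+1$. Third, the cost of small interventions on rooted trees is quantified. With $n$ nodes and size limit $s\le K$, an adaptive algorithm uses $n^2K^{O(1)}(K/s)^{\log_2K}$ interventions, and every algorithm needs $\frac13(K/2s)^{(1-o(1))\log_2K}$ in the worst case. Hence, size $K+1$ is exponentially larger than identifiability requires, yet it is optimal up to a constant factor when only polynomially many interventions are allowed.

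## 1 Introduction

When samples are pooled from unlabeled subpopulations, each subpopulation may follow its own causal graph. The hidden label then confounds the variables, and a pair can be dependent under every conditioning set without being adjacent in any component. Interventions resolve this ambiguity, but they may have to target many nodes at once. Joint perturbations are difficult to carry out, so the smallest workable intervention *size* is a basic quantity.

Varıcı et al. [1] initiated its study. For a mixture of $K$ directed trees, their Theorem 2 states that size $K+1$ is sufficient, and in the worst case necessary, to decide whether $j\to i$ is a true edge by conditional independence (CI) tests on an interventional distribution. The reason is that each tree can contribute a path from $j$ to $i$, and independence appears only after all these paths are cut.

However, cutting a single path already changes the *strength* of the dependence. In this paper, we ask what can be gained from such changes, or from any other feature of the interventional distributions. Our contributions are as follows.

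- **Intervention size:** For rooted trees, the necessary and sufficient size lies between $\lceil\log_2K\rceil+1$ and $\lfloor\log_2K\rfloor+2$. For $K=100$, it is exactly $8$ rather than $101$.
- **Beyond rooted trees:** For polytrees, $K+1$ is necessary even for a learner that sees entire distributions. For linear mechanisms on arbitrary DAGs, the size is exactly $\lfloor\log_2K\rfloor+1$, without faithfulness.
- **Algorithm:** We learn the true edges of a mixture of rooted trees under every size limit $s\ge\lfloor\log_2K\rfloor+2$. At $s=K+1$, the algorithm uses fewer than $n^2$ interventions, regardless of cycles across the components.
- **Number of interventions:** We prove a lower bound for adaptive randomized learners that matches the exponent of the algorithm up to a factor $1-o(1)$. Lower bounds on the number of size-constrained interventions were left open in [1].

**Mixtures of DAGs.** The CI structure of observational mixtures is studied in [2, 3, 4]. The closest work is [1], whose model and faithfulness assumption we adopt. Its algorithm uses $O(n^2)$ interventions, but their size grows with a *cyclic complexity number* that measures cycles across components. Mixtures of undirected trees can be learned observationally under rank and separation conditions [5], which we do not impose. The studies in [6, 7] consider components that arise from unknown interventions on one DAG.

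**Interventions of bounded size.** Bounds on size and number for a single cyclic model appear in [8], and for a cyclic model with confounders in [9]. For a single DAG, [10] compares interventional distributions under a weakened faithfulness assumption and uses interventions larger than a vertex cut. Our interventions can be exponentially smaller than every cut between the two nodes being tested.

**Sparse interpolation and moment matching.** A sparse multilinear polynomial is determined by its values on a Hamming ball of logarithmic radius, with even versus odd subsets as the extremal example [11, 12]. Stable relatives of this fact are used in population recovery [13, 14], and Lemma 2 is a version of it. Lemma 4 is a form of a moment-matching result of Chen and Moitra [15]. Lemma 3 follows Meek's polynomial approach to faithfulness [16]. We prove all three in the forms we need.

## 2 Preliminaries and definitions

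### 2.1 Mixture model

A mixture consists of at most $K\ge2$ DAGs $\mathcal G_\ell$ on a set $\mathbf V$ of $n$ nodes, weights $r(\ell)>0$ that sum to one, and mechanisms $p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)})$. State spaces and mechanisms are unrestricted, and two components may share a graph. We write $\mathrm{pa}_{\rm m}(i)\triangleq\bigcup_\ell\mathrm{pa}_\ell(i)$ and call $j\to i$ a *true edge* if $j\in\mathrm{pa}_{\rm m}(i)$.

**Definition 1 (Trees).** A *polytree* is a DAG whose skeleton is a tree. A *rooted tree* is a polytree in which each node has at most one parent.

The proof of [1, Theorem 2] applies to both classes.

### 2.2 Intervention model

An intervention on $\mathcal I\subseteq\mathbf V$ has size $|\mathcal I|$. In every component, it replaces the mechanism of each $v\in\mathcal I$ by a fixed distribution $q_v$. The learner observes

$$p_{{\rm m},\mathcal I}(x)=\sum_\ell r(\ell)\prod_{v\in\mathcal I}q_v(x_v)\prod_{v\notin\mathcal I}p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)}).$$

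Expectation under this distribution is denoted by $\mathbb E_{\mathcal I}$. Let $\mathcal G_{\ell,\mathcal I}$ be $\mathcal G_\ell$ without the edges into $\mathcal I$. The *$\mathcal I$-mixture DAG* is the disjoint union of these graphs together with a new source $y$. This source points to all copies of every node outside $\mathcal I$ whose mechanism varies across components. For $A\subseteq\mathbf V$, let $\bar A$ be the set of all copies of nodes in $A$.

**Assumption 1 ($\mathcal I$-mixture faithfulness [1]).** For every $\mathcal I$ and all disjoint $A,B,C$, if $X_A\perp\!\!\!\perp X_B\mid X_C$ in $p_{{\rm m},\mathcal I}$, then $\bar C$ d-separates $\bar A$ from $\bar B$ in the $\mathcal I$-mixture DAG.

We call such a mixture *faithful*.

### 2.3 Causal discovery objectives

The learner knows the bound $K$, chooses interventions adaptively, and must output the true edges. Unless stated otherwise, each intervention reveals $p_{{\rm m},\mathcal I}$ exactly.

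**Definition 2 (Sufficient size).** Two mixtures with the same nodes, state spaces, and $q_v$ are *$s$-equivalent* if their distributions $p_{{\rm m},\mathcal I}$ agree for all $|\mathcal I|\le s$. Size $s$ *suffices* for a class if $s$-equivalent members of the class always have the same true edges.

We seek the smallest size that suffices, and the number of interventions needed at each larger size. Throughout,

$$t\triangleq\lfloor\log_2K\rfloor+1,\qquad\text{so that}\qquad 2K<2^{t+1}.$$

## 3 Intervention sizes for a mixture of trees

We first describe how dependence varies across interventions, and then derive the size bounds. All proofs are in the appendices.

For distinct nodes $j,i$ and $S\subseteq\mathbf V\setminus\{i,j\}$, define the *effect* of $j$ on $i$ as the signed measure

$$F_{ji}(S)\triangleq p_{{\rm m},S\cup\{j\}}(x_j,x_i)-q_j(x_j)\,p_{{\rm m},S\cup\{j\}}(x_i).$$

A marginal independence test reports only whether $F_{ji}(S)=0$.

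**Definition 3 (Sparsity).** A function $F$ from the subsets of a finite set to a normed vector space is *$N$-sparse* if $F(S)=\sum_Pc_P\,\mathbb 1\{P\cap S=\emptyset\}$, where $P$ ranges over the subsets and at most $N$ coefficients $c_P$ are nonzero.

**Lemma 1.** Consider a mixture of rooted trees. When $\mathcal G_\ell$ has a directed path from $j$ to $i$, let $P_\ell$ be the set of its interior nodes. There are signed measures $c_\ell$, not depending on $S$, such that

$$F_{ji}(S)=\sum_{\ell}c_\ell\,\mathbb 1\{P_\ell\cap S=\emptyset\},\tag{1}$$

where the sum is over the components that have such a path. In particular, $F_{ji}$ is $K$-sparse. If the mixture is faithful and $j\in\mathrm{pa}_{\rm m}(i)$, then $F_{ji}(S)\ne0$ for every $S$.

**Lemma 2.** Let $F$ be $N$-sparse on a ground set of size $B$, where $N<2^{d+1}$ for an integer $d\ge0$. If $\|F(S)\|\le\epsilon$ for all $|S|\le d$, then

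$$\sum_P\|c_P\|\le\Lambda(d,B)\,\epsilon,\qquad\text{where}\quad\Lambda(d,B)\triangleq\sum_{u=0}^d4^u\binom Bu.$$

In particular, two $K$-sparse functions that agree on all sets of size at most $t$ agree everywhere.

Together, the lemmas show that the effect under a large intervention can be computed from the effects under small ones. This leads to our first main result.

**Theorem 1 (Intervention sizes – rooted trees).** Consider the faithful mixtures of at most $K$ rooted trees.

1. **Sufficiency:** Size $\lfloor\log_2K\rfloor+2$ suffices.
2. **Necessity:** Size $\lceil\log_2K\rceil$ does not suffice.

Necessity takes more than the tightness of Lemma 2. The two mixtures must agree on the joint distribution of all nodes, and both must be faithful under every intervention. Our example uses deterministic mechanisms in some components, and one node has a state that its intervention never produces. These features affect only lower-order terms. Theorem 5 gives the lower bound $\log_2K-O(\log\log K)$ with binary variables, strictly positive mechanisms, and uniform $q_v$.

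In a polytree, an intervention off the path from $j$ to $i$ can alter the effect carried by that path, so (1) fails. The next result, whose example has the same two features, shows that the entire saving can then be lost.

**Theorem 2 (Intervention sizes – polytrees).** Consider the faithful mixtures of at most $K\ge3$ polytrees.

1. **Sufficiency [1]:** Size $K+1$ suffices.
2. **Necessity:** Size $K$ does not suffice.

The logarithmic size returns, for arbitrary DAGs, if the mechanisms are linear. Call a mixture *linear* if component $\ell$ obeys $X=A_\ell X+\varepsilon_\ell$, where $(A_\ell)_{ij}\ne0$ exactly when $j\in\mathrm{pa}_\ell(i)$, and every $q_v$ has a positive density on $\mathbb R$. The noise coordinates are independent, with arbitrary and possibly degenerate distributions.

**Theorem 3 (Intervention sizes – linear mixtures).** Consider the linear mixtures of at most $K$ DAGs, faithful or not.

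1. **Sufficiency:** Size $\lfloor\log_2K\rfloor+1$ suffices.
2. **Necessity:** Size $\lfloor\log_2K\rfloor$ does not suffice.

## 4 Learning algorithm and its analysis

Applying Theorem 1 directly takes about $n^{t+1}$ interventions. In this section, we make the dependence on $n$ quadratic and show that the remaining dependence on $K$ is unavoidable.

### 4.1 Learning by elimination and interpolation

Like the algorithms in [1, 10], ours tests a candidate parent while intervening on other candidates. It needs no topological order, because in each rooted tree at most one intervened node can reach the target. Therefore, among any $K+1$ candidates, at least one can be discarded.

> **Algorithm 1.** Input: $K$ and a size limit $s\ge t+1$. For each $i\in\mathbf V$:
>
> 1. Set $H\gets\emptyset$.
> 2. For each $v\in\mathbf V\setminus\{i\}$, set $J\gets H\cup\{v\}$ and perform two steps.
>    - **Step 1:** Compute $F_{ji}(J\setminus\{j\})$ for every $j\in J$.
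>    - **Step 2:** Set $H\gets\{j\in J:F_{ji}(J\setminus\{j\})\ne0\}$.
> 3. Return $\widehat{\mathrm{pa}}(i)\gets H$.

**Step 1: Computing the effects.** We will show that $|J|\le K+1$ throughout. If $s\ge K+1$, one intervention on $J$ gives all the required effects. Otherwise, for each $j\in J$, split $J\setminus\{j\}$ into at most $B\triangleq\lceil K/b\rceil$ blocks of size at most $b\triangleq\lfloor(s-1)/t\rfloor$. Intervene on $j$ together with each union of at most $t$ blocks. Find a $K$-sparse function on sets of blocks that matches the observed effects, and evaluate it at the set of all blocks. Such a function can be found by enumerating supports and solving linear systems.

**Step 2: Eliminating candidates.** A candidate with zero effect is not a mixture parent, so it is removed permanently.

### 4.2 Guarantees and optimality

**Theorem 4 (Guarantees for rooted trees).** On every faithful mixture of at most $K$ rooted trees, Algorithm 1 returns $\widehat{\mathrm{pa}}(i)=\mathrm{pa}_{\rm m}(i)$ for all $i$, using interventions of size at most $s$.

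1. If $s\ge K+1$, it uses $n(n-1)$ interventions and only marginal independence tests.
2. If $t+1\le s\le K$, it uses at most $Q\triangleq n^2(K+1)(11K/s)^t$ interventions.
3. In the second case, suppose the variables take values $\pm1$ and $|\mathrm{Cov}(X_j,X_i)|\ge\gamma$ for a known $\gamma>0$ whenever $j\in\mathrm{pa}_{\rm m}(i)\cap\mathcal I$ and $i\notin\mathcal I$. Then a thresholded version succeeds with probability $1-\delta$ from $O\big((44K/s)^{2t}\gamma^{-2}\log(Q/\delta)\big)$ samples per intervention.

**Theorem 5 (Necessary number of interventions).** Let $K\ge18$, and let $m$ be the largest integer with $(m+1)^22^m\le K/2-1$. Thus $m=\log_2K-2\log_2\log_2K-O(1)$. There is a family of faithful mixtures of at most $K$ rooted trees on $\lceil K/2\rceil+2$ binary nodes, with strictly positive mechanisms and uniform $q_v$, for which the following hold.

1. Size $m-1$ does not suffice.
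2. Let $m\le s\le K/2$. Suppose an adaptive randomized learner uses interventions of size at most $s$ and finds the true edges of each member with probability at least $2/3$. Then its worst-case number of interventions is at least $\frac13\left(\frac K{2s}\right)^m$.

Since $11^t$ and $2^m$ are polynomial in $K$, the two theorems determine the worst-case number of interventions as

$$(K/s)^{(1+o(1))\log_2K},\qquad t+1\le s\le K,$$

up to factors polynomial in $n$ and $K$. In particular, a number of interventions polynomial in $n$ and $K$ is attainable if and only if $s=\Omega(K)$.

## 5 Conclusion

We have shown that the size $K+1$ of [1] is the exact limit of identifiability for polytrees, whereas for rooted trees the limit is $\log_2K+O(1)$. For rooted trees, size of order $K$ instead marks the point at which polynomially many interventions become enough. Our size bounds for rooted trees differ by one when $K$ is a power of two, and the exponents in Theorems 4 and 5 differ by $O(\log\log K)$. Closing these gaps, and optimizing the running time of the interpolation step, remain open.

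## Appendix A: Auxiliary results

### A.1 Making a mixture faithful

Our lower bounds rely on exact cancellations, so we cannot obtain faithfulness by perturbing their parameters. Instead, we add one common component to all the mixtures being compared.

In this subsection, all state spaces are finite and contain $\pm1$, and each $q_v$ is uniform on $\{\pm1\}$. Let $Z_C\triangleq\mathbb 1\{X_v=1\text{ for all }v\in C\}$.

Given a mixture and a rooted tree $\mathcal G^*$ on $\mathbf V$, a *completion* adds a component on $\mathcal G^*$ with conditional probability tables $\theta$ and relative weight $\lambda>0$. Its distributions are $(p_{{\rm m},\mathcal I}+\lambda\pi_{\mathcal I})/(1+\lambda)$, where $\pi_{\mathcal I}$ is the distribution of the new component under $\mathcal I$.

**Lemma 3 (Faithful completion).** Suppose the original mixture satisfies the following for every $\mathcal I$.

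- (a) $\mathbb E_{\mathcal I}[Z_{\mathbf V}]>0$.
- (b) If $a\in\mathcal I$ and $C\subseteq\mathbf V\setminus\{a\}$ contains a descendant of $a$ in some $\mathcal G_{\ell,\mathcal I}$, then $C$ contains a descendant of $a$ in $\mathcal G^*_{\mathcal I}$, or $\mathbb E_{\mathcal I}[X_aZ_C]\ne0$.

Then the completion is faithful for Lebesgue-almost all $(\lambda,\theta)$.

*Proof.* Suppose $\bar A$ and $\bar B$ are d-connected given $\bar C$ in the $\mathcal I$-mixture DAG of a completion. Then an active path joins copies of some $a\in A$ and $b\in B$. An endpoint in $\mathcal I$ is a source. From it, the path follows directed edges within one component until it reaches the other endpoint or a collider, and such a collider is in $\bar C$ or has a descendant there. Hence:

(†) Each endpoint in $\mathcal I$ has a descendant, in some $\mathcal G_{\ell,\mathcal I}$ or in $\mathcal G^*_{\mathcal I}$, that lies in $C$ or is the other endpoint.

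Fix any tuple $(\mathcal I,a,b,C)$ satisfying (†). Put $Y_a=Z_{\{a\}}$, $Y_b=Z_{\{b\}}$, $Z=Z_C$, and $\nu=p_{{\rm m},\mathcal I}+\lambda\pi_{\mathcal I}$. Writing $\nu(\cdot)$ for the integral, define

$$\Gamma\triangleq\nu(Z)\,\nu(Y_aY_bZ)-\nu(Y_aZ)\,\nu(Y_bZ).$$

If $\Gamma\ne0$, then $X_a$ and $X_b$ are dependent given $X_C$ in the completion. There are finitely many tuples, and $\Gamma$ is a polynomial in $(\lambda,\theta)$. It therefore suffices to find one parameter choice, possibly on the boundary, with $\Gamma\ne0$. In the choices below, each node of the new component is an independent fair sign unless stated otherwise.

**Case 1: An endpoint in $\mathcal I$ has a directed path to the other endpoint in $\mathcal G^*_{\mathcal I}$ that avoids $C$.** Let every later node on the path copy its parent. Under $\pi_{\mathcal I}$, $X_a=X_b$ is then a fair sign independent of $X_C$. The coefficient of $\lambda^2$ in $\Gamma$ is $\pi_{\mathcal I}(Z)^2/4>0$.

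**Case 2: There is no such path.** Call an endpoint *adjustable* if it is outside $\mathcal I$, or if it has a descendant in $C$ in $\mathcal G^*_{\mathcal I}$. We may *switch on* an adjustable endpoint as follows. If it is outside $\mathcal I$, set it to $1$. Otherwise, take a shortest directed path from it to $C$ in $\mathcal G^*_{\mathcal I}$, and let every later node on the path copy its parent.

This path avoids the other endpoint, since we are not in Case 1. Paths from different nodes of $\mathcal I$ are disjoint, since $\mathcal G^*$ is a rooted tree. Consequently, under $\pi_{\mathcal I}$ and given $Z=1$, the variables $Y_a,Y_b$ are independent. Their conditional means $\alpha,\beta$ equal $1$ for an endpoint that is switched on and $1/2$ otherwise.

Let $z=\mathbb E_{\mathcal I}[Z]>0$ and $\zeta=\pi_{\mathcal I}(Z)>0$. Let $\mu_a,\mu_b,\kappa$ be the means and covariance of $Y_a,Y_b$ given $Z=1$ in the original mixture. Expanding gives

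$$\Gamma=z^2\kappa+\lambda z\zeta\,\big[\kappa+(\mu_a-\alpha)(\mu_b-\beta)\big].$$

If $\kappa\ne0$, we are done, so let $\kappa=0$. If $a$ is adjustable, one of the two available values of $\alpha$ differs from $\mu_a$. Otherwise, $a\in\mathcal I$ has no descendant in $C\cup\{b\}$ in $\mathcal G^*_{\mathcal I}$. By (†) and (b),

$$0\ne\mathbb E_{\mathcal I}[X_aY_bZ]=z\,(2\mu_a-1)\,\mu_b,$$

so $\mu_a\ne1/2=\alpha$. In the same way we obtain $\beta\ne\mu_b$. Thus $\Gamma\ne0$. ∎

We use the lemma through two observations.

**Common completion.** If finitely many mixtures satisfy (a) and (b) with the same $\mathcal G^*$, then one strictly positive choice of $(\lambda,\theta)$ makes all of them faithful. This preserves every equality between their interventional distributions.

**Monotone components.** Call a component *monotone* if, under every $\mathcal I$, each $Z_{\{v\}}$ is a deterministic nondecreasing function of $X_{\mathcal I}$. In such a component, $X_aZ_C$ has nonnegative expectation for $a\in\mathcal I$. The expectation is positive if $a$ is *pivotal*, meaning that $Z_C=1$ when $X_{\mathcal I}$ is all ones and $Z_C=0$ after flipping $X_a$ alone. For a mixture of monotone components, one component in which $a$ is pivotal therefore gives $\mathbb E_{\mathcal I}[X_aZ_C]>0$.

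### A.2 Matching moments

**Lemma 4 (cf. [15]).** For $d\ge1$ and all sufficiently small $|\eta|$, there is a random vector $\rho\in(-1,1)^d$ with at most $d^2$ values such that $\mathbb E\prod_{e\in D}\rho_e$ equals $0$ for $\emptyset\ne D\subsetneq[d]$ and equals $\eta$ for $D=[d]$.

*Proof.* Draw $k,h$ independently and uniformly from $[d]$, and set $\xi_e=k+g_k\mathbb 1\{e=h\}$ for constants $g_1,\dots,g_d$. For $|D|=f\ge1$,

$$\mathbb E\prod_{e\in D}\xi_e=\frac1d\sum_{k=1}^d\Big(k^f+\frac fd\,g_k\,k^{f-1}\Big).$$

The Vandermonde matrix $(k^{f-1})_{f,k\in[d]}$ is invertible. Hence, we can choose $g$ so that this expression is $0$ for $f<d$ and $1$ for $f=d$. Take $\rho=|\eta|^{1/d}\xi$, and negate its first coordinate if $\eta<0$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 1

Let $\mathcal I=S\cup\{j\}$. Since $X_j$ has law $q_j$ in every component, $F_{ji}(S)$ is the $r$-weighted sum of the corresponding signed measures of the components.

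If $\mathcal G_{\ell,\mathcal I}$ has no directed path from the source $j$ to $i$, then $X_j$ and $X_i$ are independent in component $\ell$, which contributes zero. Otherwise, $P_\ell$ exists and misses $S$. Each node after $j$ on the path has its predecessor as its only parent. The law of $(X_j,X_i)$ is thus obtained by composing $q_j$ with the mechanisms along the path, and it does not depend on $S$. This proves (1).

A true edge $j\to i$ survives the intervention, so Assumption 1 gives $F_{ji}(S)\ne0$. ∎

### B.2 Proof of Lemma 2

Write $\|c\|_1=\sum_P\|c_P\|$ and induct on $B$. If $B=0$ or $d=0$, at most one coefficient is nonzero, and it equals $F(\emptyset)$.

Otherwise, fix an element $w$. For $P\not\ni w$, put $c^0_P=c_P$ and $c^1_P=c_{P\cup\{w\}}$. Let $F^0,F^1$ be the functions with these coefficients on the other $B-1$ elements. For $S\not\ni w$,

$$F(S)=F^0(S)+F^1(S),\qquad F(S\cup\{w\})=F^0(S).$$

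Since $F^0+F^1$ is $N$-sparse, induction gives $\|c^0+c^1\|_1\le\Lambda(d,B-1)\epsilon$.

Both $F^0$ and $F^1$ have norm at most $2\epsilon$ on sets of size at most $d-1$. One of them, say $F^e$, has fewer than $2^d$ nonzero coefficients. Induction gives $\|c^e\|_1\le2\Lambda(d-1,B-1)\epsilon$. Therefore,

$$\|c\|_1\le\|c^0+c^1\|_1+2\|c^e\|_1\le\big(\Lambda(d,B-1)+4\Lambda(d-1,B-1)\big)\epsilon=\Lambda(d,B)\epsilon.$$

For the last claim, apply this to the difference of the two functions, with $N=2K$, $d=t$, and $\epsilon=0$. ∎

### B.3 Proof of Theorem 1

**Proof of sufficiency.** Two $(t+1)$-equivalent mixtures have the same $F_{ji}(S)$ for $|S|\le t$. By Lemmas 1 and 2, they have the same $F_{ji}(\mathbf V\setminus\{i,j\})$. By Lemma 1, this value is nonzero exactly when $j\to i$ is a true edge.

**Proof of necessity.** Let $m=\lceil\log_2K\rceil$, so that $2^{m-1}+1\le K$, and let $\mathbf V=\{0,1,\dots,m+1\}$. Node $1$ has states $\{-1,1,*\}$, the other nodes have states $\{\pm1\}$, and every $q_v$ is uniform on $\{\pm1\}$. Define the *signal* of a node $v\ne1$ by $\sigma_v=X_v$. Let $\sigma_1=-1$ if $X_1=*$, and $\sigma_1=1$ otherwise.

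For $T\subseteq[m]$, let $\mathcal G_T$ be the rooted tree in which the parent of $v\ge1$ is

$$\mathrm{pa}_T(v)=\max\{w\in T\cup\{0\}:w<v\}.$$

Its mechanisms are

$$X_0=1,\qquad X_1=\begin{cases}1&\text{if }X_0=1,\\ *&\text{if }X_0=-1,\end{cases}\qquad X_v=\sigma_{\mathrm{pa}_T(v)}\quad(v\ge2).$$

Thus every non-root node outside $\mathcal I$ inherits the signal of its parent. Let $\mathcal M_{\rm even}$ and $\mathcal M_{\rm odd}$ be the uniform mixtures over the sets $T$ of even and odd size. Each has $2^{m-1}$ components. The edge $0\to m+1$ occurs only in $\mathcal G_\emptyset$, so it is true only in $\mathcal M_{\rm even}$.

*Equivalence.* Let $|\mathcal I|\le m$. If $[m]\not\subseteq\mathcal I$, choose $u\in[m]\setminus\mathcal I$. Otherwise $\mathcal I=[m]$, so $\sigma_0=\sigma_1=1$, and we choose $u=1$. In both cases, $\sigma_u=\sigma_{\mathrm{pa}_T(u)}$ in every component.

For $T\not\ni u$, the tree $\mathcal G_{T\cup\{u\}}$ is obtained from $\mathcal G_T$ by reattaching some children of $\mathrm{pa}_T(u)$ to $u$. These two nodes carry the same signal, so the two components produce the same $X$ from the same $X_{\mathcal I}$. Pairing $T$ with $T\cup\{u\}$ shows that the mixtures agree under $\mathcal I$.

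*Faithfulness.* Let $\mathcal G^*$ be the star with an edge from node $1$ to every other node. All components are monotone. An all-ones $X_{\mathcal I}$ gives an all-ones $X$, so (a) holds.

Condition (b) holds for $a=1$, because every node outside $\mathcal I$ is a child of $1$ in $\mathcal G^*_{\mathcal I}$. For $a\ne1$, flipping $X_a$ gives all descendants of $a$ the signal $-1$, so none of them equals $1$. Hence, $a$ is pivotal in any component where it has a descendant in $C$.

A common completion yields two faithful $m$-equivalent mixtures of $2^{m-1}+1\le K$ rooted trees. Exactly one of them contains $0\to m+1$. ∎

### B.4 Proof of Theorem 2

**Proof of sufficiency.** We recall the argument of [1]. If $j\notin\mathrm{pa}_{\rm m}(i)$, intervene on $j$ and on one interior node of each of the at most $K$ directed paths from $j$ to $i$. Then $X_j$ and $X_i$ are independent. If $j\in\mathrm{pa}_{\rm m}(i)$, they are dependent whenever $j\in\mathcal I$ and $i\notin\mathcal I$.

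**Proof of necessity.** Let $\mathbf V=\{j,i\}\cup[K]$, with every $q_v$ uniform on $\{\pm1\}$. Node $K$ is ternary, with its signal defined as for node $1$ in B.3. The other nodes are binary, and $\sigma_j=X_j$. We use two kinds of polytree components.

- *Relays.* For $u\in\{2,\dots,K-1\}$, relay $u$ has the edge $j\to u$ and the edges $v\to i$ for all $v\in[K]$. All sources equal $1$, and $X_u=X_j$. Node $i$ equals $1$ if all its parents equal $1$, and $-1$ otherwise.
- *Gates.* For $w\in\{j,K\}$, gate $w$ has the edges $j\to K$, $w\to i$, and $v\to i$ for $v\in[K-1]$. Here $X_j=1$ and $X_v=-1$ for $v\in[K-1]$. Node $K$ equals $1$ if $X_j=1$, and $*$ otherwise. Finally, $X_i=\min\{X_1,\dots,X_{K-1},\sigma_w\}$.

Let $\mathcal M_w$ be the uniform mixture of the $K-2$ relays and gate $w$. The edge $j\to i$ is true in $\mathcal M_j$ but not in $\mathcal M_K$.

*Equivalence.* An intervention of size at most $K$ misses a node of $\{j\}\cup[K]$. If it misses a node of $[K-1]$, the minimum is $-1$ in both gates. If it misses $j$ or $K$, then $\sigma_j=\sigma_K$. In either case, the two gates have the same distribution.

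*Faithfulness.* Let $\mathcal G^*$ have the edge $1\to i$ and the edges $j\to v$ for all $v\in[K]$. All components are monotone, and relay $2$ gives (a).

For (b), node $i$ has no descendants. A node $a\in[K]$ can have only $i$ as a descendant, and it is then pivotal in relay $2$. Now let $a=j$. If $C$ meets $[K]\setminus\mathcal I$, then $\mathcal G^*_{\mathcal I}$ supplies a descendant. Otherwise, $i\in C\setminus\mathcal I$ and $C\subseteq\mathcal I\cup\{i\}$, and there are three cases.

- If $1\notin\mathcal I$, then $i$ is a descendant of $j$ in $\mathcal G^*_{\mathcal I}$.
- If some $u\in\{2,\dots,K-1\}$ is outside $\mathcal I$, then $j$ is pivotal in relay $u$.
- If $[K-1]\subseteq\mathcal I$, the surviving path from $j$ to $i$ lies in the gate. There $\sigma_w=X_j$, so $j$ is pivotal.

A common completion yields two faithful $K$-equivalent mixtures of $K$ polytrees with different true edges. ∎

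### B.5 Proof of Theorem 3

**Proof of sufficiency.** In component $\ell$ under $\mathcal I$, we have $X=R_{\ell,\mathcal I}X_{\mathcal I}+\xi_{\ell,\mathcal I}$ for a matrix $R_{\ell,\mathcal I}$ and a vector $\xi_{\ell,\mathcal I}$ independent of $X_{\mathcal I}$. The column space of $R_{\ell,\mathcal I}$ is

$$\{x:((\mathrm{Id}-A_\ell)x)_v=0\text{ for all }v\notin\mathcal I\}=\mathrm{span}\{w_{\ell,v}:v\in\mathcal I\},\tag{2}$$

where $w_{\ell,v}$ is column $v$ of $(\mathrm{Id}-A_\ell)^{-1}$.

The conditional law of $X$ given $X_{\mathcal I}=u$ is weakly continuous in $u$, and $X_{\mathcal I}$ has a positive density. Hence, $p_{{\rm m},\mathcal I}$ determines this law for every $u$. Given $X_{\mathcal I}=\tau u$, the law of $X/\tau$ converges as $\tau\to\infty$ to that of $R_{L,\mathcal I}u$, where $L\sim r$.

Consider two $t$-equivalent mixtures and $|\mathcal I|\le t$. Choose $u$ such that distinct matrices $R_{\ell,\mathcal I}$ from the two mixtures have distinct images at $u$. The limit above then shows that $R_{L,\mathcal I}$ has the same law in both.

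For $h\in\mathbb R^n$, let $P_\ell=\{v:h^\top w_{\ell,v}\ne0\}$. By (2),

$$\Pr(h^\top R_{L,\mathcal I}=0)=\sum_\ell r(\ell)\,\mathbb 1\{P_\ell\cap\mathcal I=\emptyset\}.$$

This function of $\mathcal I$ is $K$-sparse, so by Lemma 2 it agrees in the two mixtures for every $\mathcal I$. Take $\mathcal I=\mathbf V\setminus\{i\}$ and any $h$ with $h_i=1$. By (2), the value is then the probability that row $i$ of $\mathrm{Id}-A_L$ equals $h^\top$. The two mixtures therefore have the same possible $i$-th rows, and the same $\mathrm{pa}_{\rm m}(i)$.

**Proof of necessity.** Use the trees $\mathcal G_T$ of B.3 with $m=t$, a standard Gaussian $X_0$, and $X_v=X_{\mathrm{pa}_T(v)}$ for $v\ge1$. The even and odd mixtures each have $2^{t-1}\le K$ components and differ on $0\to m+1$. An intervention of size at most $t-1$ misses some $u\in[m]$, so the pairing in B.3 shows that they are $(t-1)$-equivalent. ∎

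## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4

**Correctness.** First suppose that Step 1 computes the effects correctly. By Lemma 1, a mixture parent is never removed once it enters $J$.

Every retained node has a directed path to $i$ in some $\mathcal G_{\ell,J}$. In each rooted tree, at most one node of $J$ has such a path, namely the nearest ancestor of $i$ that lies in $J$. Hence, $|H|\le K$ and $|J|\le K+1$ throughout.

In the last iteration, $J\supseteq\mathrm{pa}_{\rm m}(i)$. All parents of $i$ are then sources, so no other node has a path to $i$ in any $\mathcal G_{\ell,J}$. Thus the final $H$ is $\mathrm{pa}_{\rm m}(i)$. This proves the first claim, where Step 1 is a single intervention on $J$.

**Small interventions.** Let $t+1\le s\le K$. Each intervention has size at most $1+bt\le s$. As a function of a set of blocks, the effect is $K$-sparse: replace each $P_\ell$ in (1) by the set of blocks that it meets. By Lemma 2, the fitted function is the true one, so Step 1 is correct.

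Since $bt\ge\max\{t,s-t\}\ge s/2$ and $t\le B\le2K/b$, each effect takes at most

$$\sum_{u=0}^t\binom Bu\le\Big(\frac{eB}t\Big)^t\le\Big(\frac{11K}s\Big)^t$$

interventions. At most $n^2(K+1)$ effects are computed, which proves the second claim.

**Finite samples.** The covariance of $X_j$ and $X_i$ is a linear functional of $F_{ji}$, so it also has the form (1). Let $\Lambda=(44K/s)^t\ge\Lambda(t,B)$ and $\epsilon=\gamma/(5\Lambda)$. By Hoeffding's inequality and a union bound, the stated number of fresh samples per intervention estimates all queried covariances within $\epsilon$, with probability $1-\delta$.

In Step 1, fit any $K$-sparse function within $\epsilon$ of the estimates. The true function is one such fit. By Lemma 2, the extrapolated value has error at most $2\Lambda\epsilon<\gamma/2$. In Step 2, retain $j$ when this value exceeds $\gamma/2$ in magnitude. Mixture parents are then retained, and nodes without a path to $i$ are removed. These are the only properties used in the correctness argument. ∎

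### C.2 Proof of Theorem 5

We first build a mixture that looks like independent fair signs unless a hidden set of $m$ nodes is entirely intervened on. We then add components that make it faithful without revealing the set.

Let $N=\lceil K/2\rceil$ and $\mathbf V=\{j,i\}\cup[N]$, with states $\pm1$ and uniform $q_v$. All trees below have root $j$. Before the final completion, the root is a fair sign, and every other node has a mechanism $(1+\rho_vx_vx_{\mathrm{pa}(v)})/2$ with *coupling* $\rho_v\in(-1,1)$. Such a component satisfies

$$2^np_{\mathcal I}(x)=\prod_{v\notin\mathcal I\cup\{j\}}(1+\rho_vx_vx_{\mathrm{pa}(v)}).\tag{3}$$

**The hidden part.** Fix $\eta>0$ small enough for Lemma 4 in all dimensions $d\le m+1$. Let $W\subseteq[N]$ have size $m$.

For $T\subseteq W$, take the path from $j$ through the elements of $T$, in increasing order, to $i$. Attach the other nodes to $j$ with coupling zero. Draw the $|T|+1$ couplings on the path from Lemma 4, with top moment $(-1)^{|T|}\eta$.

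Expand (3) and average over the couplings. Only the constant term and the term containing every edge of the path can survive. The latter is present only if $\mathcal I$ misses $T\cup\{i\}$, and its variables multiply to $x_jx_i$. The average is therefore

$$1+(-1)^{|T|}\eta\,x_jx_i\,\mathbb 1\{\mathcal I\cap(T\cup\{i\})=\emptyset\}.$$

Now average uniformly over $T\subseteq W$, and use $\sum_{T\subseteq W\setminus\mathcal I}(-1)^{|T|}=\mathbb 1\{W\subseteq\mathcal I\}$. We obtain a mixture $\mathcal H_W$ of at most $(m+1)^22^m$ rooted trees with

$$2^np_{\mathcal I}(x)=1+2^{-m}\eta\,x_jx_i\,\mathbb 1\{W\subseteq\mathcal I,\ i\notin\mathcal I\}.\tag{4}$$

**The visible part.** For $u\in[N]$, let $\mathcal C_u$ have the edge $j\to u$ and the edges $u\to v$ for all $v\notin\{j,u\}$, each with coupling $1/2$. Let $\mathcal C$ be the uniform mixture of these $N$ trees. Let $\mathcal H_0$ be a single component on the graph of $\mathcal C_1$ with all couplings zero. Define

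$$\mathcal M_W=\tfrac12\mathcal C+\tfrac12\mathcal H_W,\qquad\mathcal M_0=\tfrac12\mathcal C+\tfrac12\mathcal H_0.$$

The edge $j\to i$ is true in every $\mathcal M_W$, through $T=\emptyset$, and is not true in $\mathcal M_0$. By (4), $\mathcal M_W$ and $\mathcal M_0$ agree under every $\mathcal I\not\supseteq W$.

**Faithfulness.** We apply Lemma 3 with the graph of $\mathcal C_1$ as $\mathcal G^*$. Condition (a) holds by positivity.

By (3) and (4), every product of variables has nonnegative expectation in each of $\mathcal C_u$, $\mathcal H_W$, and $\mathcal H_0$. Since $Z_C=2^{-|C|}\prod_{v\in C}(1+X_v)$, it follows that

$$\mathbb E_{\mathcal I}[X_aZ_C]\ge2^{-|C|}\,\mathbb E_{\mathcal I}[X_aX_w]\qquad\text{for all }w\in C.$$

For (b), it thus suffices to show that $\mathbb E_{\mathcal I}[X_aX_w]>0$ whenever $w$ is a descendant of $a\in\mathcal I$ in some post-intervention component. Such a pair has $a\ne i$, $w\ne j$, and $w\notin\mathcal I$. There are three cases.

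- If $(a,w)\ne(j,i)$, then $a\to w$ is an edge of some $\mathcal C_u$, where the expectation is $1/2$.
- If $(a,w)=(j,i)$ and some $u\in[N]$ is outside $\mathcal I$, the expectation in $\mathcal C_u$ is $1/4$.
- If $(a,w)=(j,i)$ and $[N]\subseteq\mathcal I$, then $i$ is not a descendant of $j$ in $\mathcal M_0$. In $\mathcal M_W$, the expectation is positive by (4).

A common completion makes all these mixtures faithful, with strictly positive mechanisms and at most $N+(m+1)^22^m+1\le K$ components. It does not add the edge $j\to i$. We keep the names $\mathcal M_0$ and $\mathcal M_W$ for the completed mixtures.

**Counting interventions.** The mixtures $\mathcal M_0$ and $\mathcal M_W$ are $(m-1)$-equivalent, which proves the first claim.

For the second, suppose a learner makes at most $Q$ interventions, each of size at most $s$. Fix its random bits and consider its run on $\mathcal M_0$. Its run on $\mathcal M_W$ is identical unless one of those interventions contains $W$. For a uniformly random $W$, this happens with probability at most

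$$Q\binom sm\Big/\binom Nm\le Q\Big(\frac sN\Big)^m.$$

The learner reports $j\to i$ with probability at most $1/3$ on $\mathcal M_0$, and at least $2/3$ on every $\mathcal M_W$. Hence, $Q(s/N)^m\ge1/3$, which gives $Q\ge\frac13\left(\frac K{2s}\right)^m$. ∎
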